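# On the Encoding Invariance and Universality of GNNs for Second-Order Cone Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) can approximate the feasibility and optimal solutions of second-order cone programs (SOCPs). A program does not determine its graph, however: each constraint can be rescaled, rotated, boosted or padded with zero rows. We ask what these networks can learn about the program itself, and give a complete answer. Our main theorem is that *every SOCP has a coarsest encoding*, whose Weisfeiler–Lehman (WL) partition is refined by that of every other encoding. A refinement test based on analytic centers finds this partition with no constraint qualification, and characterizes the encoding-independent properties that SOCP-GNNs can approximate. We then determine which groups of cone symmetries can be built into message passing without losing universality. Among $p$-order cones, the full automorphism group can be built in exactly when $p\ne2$. Finally, we show that normalizing each constraint once gives a universal SOCP network whose output is identical on all encodings.

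## 1 Introduction

The expressive power of GNNs in optimization is usually studied by encoding an instance as a graph and comparing the network with a WL test. This approach gives universality for linear programs (LPs) (Chen et al., 2022) and convex quadratic programs (Chen et al., 2024; Wu et al., 2024). Anonymous (n.d.) extends it to second-order and $p$-order cones. That construction has a *major* node for each conic constraint and a *minor* node for each row inside its norm.

These rows are a modeling choice. A quadratic constraint becomes a cone constraint only after its matrix is factored, and the factor can be rotated. The power-flow constraint $a^2+b^2\le uv$, with $u,v\ge0$, can be written as

$$\|(2a,\ 2b,\ \pm(\alpha u-v/\alpha))\|_2\le \alpha u+v/\alpha$$

for either sign and any $\alpha>0$. Such choices change what the network can distinguish. Which distinctions survive all of them, and can a network be designed to ignore the rest? Our contributions are as follows.

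▷ We prove that every SOCP has a coarsest encoding, and give an encoding-independent test that finds its WL partition (Theorem 1).

▷ We show that this test characterizes the encoding-independent properties that SOCP-GNNs can learn (Theorem 2).

▷ We compute the partition in polynomial time for LPs, and for SOCPs with a given interior point (Theorem 3). For LPs, this finds the row scaling under which color refinement compresses the most.

▷ For any proper cone, we determine which symmetry groups can be imposed on every layer without losing feasibility or optimal solutions (Theorem 4). Rotations can be imposed, but the Lorentz group cannot.

▷ We give a universal SOCP network that is exactly invariant under changes of encoding (Theorem 5).

## 2 Related Work

**GNN expressivity in optimization.** The results above analyze a fixed encoding, as do the results for semidefinite programs by Qian & Morris (2026). Bouaneni et al. (2026) encourage invariance under reformulations of mixed-integer programs through contrastive training. We characterize what exact invariance allows.

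**Color refinement for convex programs.** Grohe et al. (2014) compress LPs using equitable partitions. Their averaging argument underlies Lemma 3 of Anonymous (n.d.) and our Lemma 3. Mladenov et al. (2017) treat convex quadratic programs and relate the fractional symmetries of a Gram matrix to those of its factor, an idea close to our Lemmas 1 and 2. Zhu & Chen (2026) treat differentiable convex programs with given constraint functions. Permenter & Parrilo (2020) reduce conic programs within a given Jordan algebra.

The closest result is due to van der Hulst (2026), who finds the best LP reduction over all complementations of variables and negations of rows. That is a finite family of encodings. Our family is continuous and noncompact, although it leaves the variables unchanged. To our knowledge, Theorem 1 is new even for LP row scaling.

**Invariant networks.** We use three known ideas. Rotation-equivariant maps can be built from inner products (Villar et al., 2021). An equivariant output inherits the stabilizer of its input, which is Curie's principle (Smidt et al., 2021). Invariance can also be obtained by canonicalization (Kaba et al., 2023).

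## 3 Problem Definition and Open Issues

We absorb constant terms into a coordinate $x_0=1$ and consider

$$\min\ \sum_{j=1}^n e_jx_j\quad\text{s.t.}\quad l_j\le x_j\le r_j\ \ (j\in[n]),\qquad \|A_ix\|_2\le c_i^\top x\ \ (i\in[m]).\tag{1}$$

The bounds are finite and $A_i\in\mathbb R^{k_i\times(1+n)}$. A linear inequality is the case $k_i=0$. Let $\mathbb L=\{(\tau,y):\|y\|_2\le\tau\}$ and $J=\operatorname{diag}(1,-1,\dots,-1)$, in the appropriate dimension, and put

$$M_i=\begin{pmatrix}c_i^\top\\A_i\end{pmatrix},\qquad H_i=A_i^\top A_i,\qquad G_i=M_i^\top JM_i=c_ic_i^\top-H_i.$$

Two instances are **encodings of the same program** if they are related by the following operations, applied separately to each constraint:

- append or delete a zero row of $A_i$;
- replace $M_i$ by $\lambda\Lambda M_i$, where $\lambda>0$, $\Lambda^\top J\Lambda=J$ and $\Lambda\mathbb L=\mathbb L$.

**Remark 1 (Completeness of the operations).** If a constraint defines a full-dimensional, nonpolyhedral set, these operations give all its descriptions by one cone constraint. Indeed, the range of $M_i$ then meets $\operatorname{int}\mathbb L$ and has dimension at least three. So $\ker M_i=\ker G_i$, and $x^\top G_ix$ is irreducible and is determined up to a positive factor by the boundary of the set. The resulting isometry between two ranges extends, after padding, to a map $\Lambda$ as above.

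**Open issue.** Feasibility and optimal value are known examples of encoding-independent properties that SOCP-GNNs can learn. To describe all such properties, one must understand arbitrarily long chains that alternate between changing the encoding and passing to a WL-indistinguishable graph.

## 4 Methodology

### 4.1 Partitions of SOCP-Graphs

The SOCP-graph joins variables to major nodes with weights $c_i$, variables to minor nodes with weights $A_i$, and each minor node to its major node with weight one. Column $0$ supplies the features of the constraint nodes, and variable $j$ has feature $(e_j,l_j,r_j)$. A linear inequality is treated as a major node with no minor nodes.

The SOCP-WL test stabilizes at the coarsest *equitable* partition. In an equitable partition, nodes of one class have the same type, the same feature, and the same total weight to each class.

A **pair** $\pi=(\mathcal P,\mathcal Q)$ consists of partitions of $\{0,\dots,n\}$ and $[m]$. We require that $\{0\}$ is a class and that variables in one class have equal features. The **WL pair** of an encoding is its stable partition, restricted to variables and major nodes. We write $\pi'\preceq\pi$ if $\pi'$ refines $\pi$.

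Let $P$ and $Q$ be the orthogonal projections that average over the classes of $\mathcal P$ and $\mathcal Q$. Let $S=S_\pi$ be the range of $P$. A matrix $f=(f_i)_i\in\mathbb R^{m\times(1+n)}$, with rows $f_i$, is **$\pi$-equitable** if $Qf=fP$. Equivalently, for each $R\in\mathcal Q$,

$$Pf_i\text{ is the same for all }i\in R,\qquad\text{and}\qquad\sum_{i\in R}f_i\in S.$$

The orthogonal complement of the space of equitable matrices is

$$\mathcal W_\pi=\{QX(I-P)+(I-Q)ZP:\ X,Z\in\mathbb R^{m\times(1+n)}\}.$$

### 4.2 The Center Test

Consider tuples $\omega=(w,(w^C)_{C\in\mathcal P})$ of matrices in $\mathcal W_\pi$. Define

$$\gamma_i(\omega)=\sum_{C\in\mathcal P}\mathbf 1_C^\top G_iw_i^C,\qquad \mathcal K_\pi=\{\omega:\ M_iw_i\in\mathbb L,\ \gamma_i(\omega)\ge0\ \text{ for all }i\}.$$

As the proof will show, this cone contains the dual certificates that no encoding makes $\pi$ equitable. We select one certificate canonically, using a regularized version of the analytic center of Sonnevend (1986).

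Put $h_i(\omega)=(w_i^\top G_iw_i)^{1/2}$ if some element of $\mathcal K_\pi$ has $M_iw_i\in\operatorname{int}\mathbb L$. Otherwise put $h_i(\omega)=c_i^\top w_i$. The **center** of $\pi$ is the minimizer over $\mathcal K_\pi$ of

$$\Psi(\omega)=\tfrac12\|\omega\|^2-\sum_i\log h_i(\omega)-\sum_i\log\gamma_i(\omega),\tag{2}$$

where any function that vanishes identically on $\mathcal K_\pi$ is omitted.

**Algorithm 1 (Center test).**

1. Group the variables by their features, and put all constraints in one class.
2. Compute the center of the current pair. If it is zero, return the pair, denoted $\pi^*$.
3. Separate two constraints if their rows differ in some matrix of the center. Separate two variables if their columns differ in some such matrix. Go to step 2.

### 4.3 Equivariant Message Passing

Let $K\subset V$ be a proper cone, meaning closed, convex, pointed and full-dimensional. Let $\Gamma$ be a group of linear automorphisms of $K$. A *$K$-program* is (1) with constraints $M_ix\in K$. Write $M_{ij}\in V$ for the $j$-th column of $M_i$.

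A **$\Gamma$-network** maintains a matrix $F\in\mathbb R^{(1+n)\times d}$ whose row $0$ is a parameter of each layer.

- **Embedding layer.** Row $F_j$ is a function of $(e_j,l_j,r_j)$.
- **Message-passing layer.** Constraint $i$ receives $M_iF\in V^d$ and returns a tuple of covectors $\psi(M_iF)$, where $\psi(gY)=\psi(Y)\circ g^{-1}$ for $g\in\Gamma$. Then
$$F_j\leftarrow f\Big(F_j,\ \sum_i\psi(M_iF)(M_{ij})\Big).$$
- **Readout layer.** The output at variable $j$ is $f_{\rm out}\big(F_j,\sum_{a\ge1}F_a,\sum_i\chi(M_iF)\big)$, where $\chi$ is $\Gamma$-invariant.

The maps are otherwise arbitrary. Constraints need no memory, since variables can resend earlier states. For cones of a common dimension, SOCP-GNNs are $\Gamma$-networks for the group that permutes the minor coordinates.

## 5 Encoding-Independent Power of SOCP-GNNs

### 5.1 The Coarsest Encoding

**Theorem 1.** *Algorithm 1 stops within $n+m$ rounds, and its output $\pi^*$ does not depend on the encoding. Moreover:*

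1. *The WL pair of every encoding refines $\pi^*$.*
2. *Some encoding, with $\max_ik_i+2$ rows in each norm, has WL pair exactly $\pi^*$. For an LP, a positive scaling of the rows suffices.*

The proof is in Appendix A. The theorem covers infeasible programs and programs without interior points. It fails if zero rows cannot be added (Example 2).

### 5.2 Separation and Approximation

The *union* of two programs has all their variables and constraints, with one shared coordinate $x_0$. A pair on the union is *balanced* if each class other than $\{0\}$ has equally many members from the two programs. We call two programs **center-equivalent** if Algorithm 1 returns a balanced pair on their union.

**Theorem 2.** *Two programs are center-equivalent if and only if they have encodings that SOCP-WL does not distinguish. This is an equivalence relation.*

*Let $\Phi$ be a real-valued Borel function of SOCP instances that takes the same value on all encodings of a program. The following are equivalent:*

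1. *$\Phi$ is constant on center-equivalence classes.*
2. *For every instance size, every Borel probability measure $\mathbb P$ on instances of that size, and all $\delta,\epsilon>0$, some SOCP-GNN $N$ satisfies $\mathbb P\{|N-\Phi|>\delta\}<\epsilon$.*

Every chain from Section 3 therefore shortens to a single WL comparison.

### 5.3 Complexity

Centers may be irrational, but in two cases approximations suffice to find $\pi^*$ exactly.

**Theorem 3.** *For rational data, $\pi^*$ can be computed in polynomial time in each of the following cases:*

1. *The program is an LP. A rational row scaling that attains $\pi^*$ is also found.*
2. *The input includes a rational $x^\circ$ with $M_ix^\circ\in\operatorname{int}\mathbb L$ for all $i$.*

The second case needs one approximate convex solve, followed by color refinement in rational arithmetic. Theorems 2 and 3 are proved in Appendix B.

## 6 Universality under Cone Symmetries

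Let $T(\mathcal I,j)$ list the feasibility of $\mathcal I$, its optimal value, and coordinate $j$ of its minimum-norm solution. All three are zero if $\mathcal I$ is infeasible. We call $\Gamma$ **sufficient** if $T(\mathcal I,j)=T(\mathcal I',j')$ whenever all $\Gamma$-networks give the same output at $(\mathcal I,j)$ and $(\mathcal I',j')$. This is the separation property on which universal approximation rests.

For $u\in V$, let $\Gamma_u$ be its stabilizer, and put

$$Z_u=\operatorname{span}\{gy-y:\ g\in\Gamma_u,\ y\in V\}.$$

**Theorem 4.**

1. *$\Gamma$ is sufficient if and only if $(u+Z_u)\cap K=\varnothing$ for every $u\notin K$. If this fails, all $\Gamma$-networks agree on some feasible and some infeasible program, each with two variables and two constraints.*
2. *Suppose that $K$ is not a nontrivial direct sum, and that $\Gamma$ is semialgebraic and contains the positive scalars. Then $\Gamma$ is sufficient if and only if $\Gamma_1=\{g\in\Gamma:|\det g|=1\}$ is compact.*

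**Corollary 1.** *Let $k\ge2$ and $1\le p\le\infty$. The automorphism group of the $p$-order cone in $\mathbb R^{1+k}$ is sufficient if and only if $p\ne2$. For $p=2$, the subgroup $\mathbb R_{>0}\times O(k)$ is sufficient. The automorphism groups of the exponential cone, the power cones, and the semidefinite cones of order at least two are not.*

The obstruction concerns layers whose messages are linear in the edge weights, as in SOCP-GNNs. It can be avoided by one nonlinear preprocessing step, which replaces each constraint $M$ by data $(\bar c,\bar H)$.

- If the range of $M$ meets $\operatorname{int}\mathbb L$, then $G=M^\top JM$ has exactly one positive eigenvalue $\mu$. Let $\bar c$ be its unit eigenvector with $M\bar c\in\mathbb L$, and put $\bar H=\bar c\bar c^\top-G/\mu$.
- Otherwise $M^{-1}\mathbb L=\{x\in U:\bar c^\top x\ge0\}$ for a unique subspace $U$ and a unique $\bar c\in U$ of norm zero or one. Put $\bar H=\bar c\bar c^\top+\Pi_{U^\perp}$, where $\Pi$ denotes orthogonal projection.

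A **normalized SOCP-GNN** uses $\theta_i=(\bar c_i^\top F,\ F^\top\bar H_iF)$ and layers

$$F_j\leftarrow f\Big(F_j,\ \Big[\sum_i\big(\bar c_i\,\phi(\theta_i)+\bar H_iF\,\phi'(\theta_i)\big)\Big]_j\Big).\tag{3}$$

Here $\phi$ returns a row vector and $\phi'$ a matrix. The readout is that of Section 4.3, with $\chi$ applied to $\theta_i$. All learnable maps are multilayer perceptrons (MLPs).

**Theorem 5.** *A normalized SOCP-GNN has the same output on all encodings of a program. For every Borel probability measure on instances of a fixed size and all $\delta,\epsilon>0$, some such network $N$ satisfies*

$$\mathbb P\Big\{\max_j\|N(\mathcal I)_j-T(\mathcal I,j)\|>\delta\Big\}<\epsilon.$$

The proofs are in Appendix C. Each $\bar H_i$ has rank at most $k_i$, and $(\bar c_i,\bar H_i)$ involves only the coordinates that occur in constraint $i$.

## 7 Examples

**Example 1 (Lorentz equivariance loses feasibility).** On $[0,2]^4$, with zero objective, consider

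$$(\pm)\qquad\|(1,\ x_3-x_4)\|_2\le\pm(x_1-x_2).$$

Two copies of $(+)$ are strictly feasible, while $(+)$ with $(-)$ is infeasible. As long as the variable states agree, each cone receives only multiples of $(0,1,0)$. Boosts in the other two coordinates fix this vector, so every Lorentz-equivariant message to a variable is zero. The two programs are never separated.

**Example 2 (Padding is necessary).** Give $x_1,x_2$ one feature and $x_3,x_4$ another. Put $a=x_1-x_2$ and $b=x_3-x_4$, and impose $|a+b|\le1$ and $|a-b|\le1$. The WL classes of variables are $\{1\},\{2\},\{3,4\}$. After negating the second minor row, they are $\{1,2\},\{3\},\{4\}$.

In any encoding with one row per norm, the linear parts of the minor rows are nonzero multiples of $a+b$ and $a-b$. Their sum cannot have coefficients that are constant on both $\{1,2\}$ and $\{3,4\}$. So there is no coarsest encoding of this size.

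**Example 3 (Conic feasibility is unavoidable).** In a system $B_iy\in\mathbb L$, $i\in[m]$, substitute $y_j=x_{2j-1}-x_{2j}$ and give each such couple of variables its own feature. At the initial pair, $M_iS=0$ and $\gamma_i=0$. Algorithm 1 stops immediately exactly when the system has no solution with some $B_iy\ne0$. Computing $\pi^*$ is thus at least as hard as this feasibility problem.

## 8 Conclusions, Limitations, and Future Works

What an SOCP-GNN can learn about a program, independently of how it is written, is determined by the center test. Its layers can be made equivariant to rotations and scalings but not to the full Lorentz group. A normalization step gives full invariance and universality together.

We report no experiments and give no bounds on network size. The normalization can be discontinuous at degenerate constraints, and it can fill in zeros within a constraint block. Our encodings do not add or transform variables. Whether semidefinite programs have coarsest encodings under congruence is a natural next question.

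## A Proof of Theorem 1

### A.1 Eliminating the Minor Nodes

Call an encoding **Gram-stable at $\pi$** if $(c_i)_i$ and all the matrices $(H_is)_i$, $s\in S$, are $\pi$-equitable. When $(c_i)_i$ is equitable, $c_i^\top s$ is constant on each class. We may therefore replace $H_i$ by $G_i$ in this definition.

**Lemma 1.** *Every encoding is Gram-stable at its WL pair.*

*Proof.* The matrix $(c_i)_i$ is equitable by definition. Fix a class $O$ of minor nodes. Their major nodes lie in one class $R$, and each $i\in R$ has equally many minor nodes in $O$. Let $f_i^O$ be the sum of the corresponding rows of $A_i$, with $f_i^O=0$ outside $R$.

All rows in $O$ have the same image $a_O$ under $P$, and their sum lies in $S$. Hence $f^O$ is equitable. For $s\in S$ we have $H_is=\sum_O(a_O^\top s)f_i^O$, which proves the claim. □

**Lemma 2.** *Suppose that an encoding is Gram-stable at $\pi$, and that every $A_i$ has $k$ rows and rank less than $k$. After multiplying each $A_i$ by a suitable orthogonal matrix, $\pi$ refines the WL pair.*

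*Proof.* Fix $R\in\mathcal Q$. The form $s^\top H_is'$ on $S$ is the same for all $i\in R$. So there are $s_1,\dots,s_q\in S$, with $q<k$, such that $A_is_1,\dots,A_is_q$ is an orthonormal basis of $A_iS$ for every $i\in R$.

Choose a unit vector $\nu_i$ orthogonal to the range of $A_i$. The vectors of any orthonormal basis of $(A_iS)^\perp$ have a sum of norm $\sqrt{k-q}$. We can therefore choose such a basis whose sum is $\sqrt{k-q}\,\nu_i$.

Express $A_i$ in the combined basis. Its first $q$ rows are $H_is_1,\dots,H_is_q$. Its other rows are orthogonal to $S$, and they sum to zero because $A_i^\top\nu_i=0$.

For each $a\le q$, put the $a$-th rows of all $i\in R$ in one class. Put all their remaining rows in one further class. Doing this for every $R$ extends $\pi$ to an equitable partition of the SOCP-graph, which refines the coarsest one. □

### A.2 Averaging and Changing the Encoding

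**Lemma 3.** *Suppose that an encoding is Gram-stable at $\pi$. Let $R\in\mathcal Q$, and let $w_j$, $j\in R$, be vectors whose differences lie in $S$. Write $\operatorname{av}$ for the mean over $j\in R$, and put $u=P\operatorname{av}w_j$. For every $i\in R$ and every equitable $f$,*

$$f_i^\top u=\operatorname{av}f_j^\top w_j,\qquad\|A_iu\|\le\operatorname{av}\|A_jw_j\|.$$

*Proof.* The vector $z=(I-P)w_j$ does not depend on $j$. Hence

$$\operatorname{av}f_j^\top w_j=\operatorname{av}(Pf_j)^\top w_j+(\operatorname{av}f_j)^\top z=f_i^\top u+0.$$

Apply this identity to $f_j=H_ju$. Since $\|A_ju\|=\|A_iu\|$ for $j\in R$,

$$\|A_iu\|^2=\operatorname{av}\langle A_ju,A_jw_j\rangle\le\|A_iu\|\operatorname{av}\|A_jw_j\|.\qquad\square$$

**Lemma 4.** *Suppose that $t_i\in\operatorname{int}\mathbb L$ and $\varepsilon_i>0$ make $(M_i^\top t_i)_i$ and all $(\varepsilon_iG_is)_i$, $s\in S$, $\pi$-equitable. Then $\pi$ refines the WL pair of an encoding with $k=\max_ik_i+2$ rows per norm.*

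*Proof.* Choose $\delta>0$ so small that $\lambda_i^2:=\delta\varepsilon_i\le t_i^\top Jt_i$ for all $i$, and take $\lambda_i>0$. Pad each $A_i$ to $k$ rows. Using one new coordinate, extend $t_i$ to $\tilde t_i\in\operatorname{int}\mathbb L$ with $\tilde t_i^\top J\tilde t_i=\lambda_i^2$.

There is a Lorentz boost $\Lambda_i$ with first row $\tilde t_i^\top/\lambda_i$. The encoding $M_i'=\lambda_i\Lambda_iM_i$ has $c_i'=M_i^\top t_i$ and $G_i'=\delta\varepsilon_iG_i$, so it is Gram-stable at $\pi$. Also $\operatorname{rank}A_i'\le\operatorname{rank}M_i\le k_i+1<k$. Apply Lemma 2. □

### A.3 The Center Respects Every WL Partition

**Lemma 5.** *The center $\omega$ of $\pi$ exists, is unique, and does not depend on the encoding. If some encoding is Gram-stable at a pair $\pi'\preceq\pi$, with projections $P',Q'$, then $\omega=Q'\omega P'$, matrix by matrix.*

*Proof.* Each function retained in (2) is nonnegative, concave and homogeneous on $\mathcal K_\pi$, and is positive somewhere. Summing one witness for each gives a point where $\Psi$ is finite. Since $\Psi$ is lower semicontinuous, strictly convex and coercive, it has a unique minimizer.

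A change of encoding preserves $\mathcal K_\pi$ and multiplies $G_i$ by a positive constant. If $M_iw_i$ is never interior, its values form a convex cone in the boundary of $\mathbb L$, so they lie on one ray. In that case $c_i^\top w_i$ also changes by a positive constant factor. Thus $\Psi$ changes only by an additive constant.

For the last claim, use the Gram-stable encoding and put $\bar\omega=Q'\omega P'$. The projections $P',Q'$ commute with $P,Q$, so this operation preserves $\mathcal W_\pi$. It does not increase the norm.

In a matrix of $\mathcal W_\pi$, two rows from one class of $\pi$ differ by a vector in $S_\pi\subseteq S_{\pi'}$. So Lemma 3 applies to each constraint class of $\pi'$. For every tuple $\omega$ it gives

$$c_i^\top\bar w_i=\operatorname{av}c_j^\top w_j,\qquad\|A_i\bar w_i\|\le\operatorname{av}\|A_jw_j\|,\qquad\gamma_i(\bar\omega)=\operatorname{av}\gamma_j(\omega).$$

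Hence averaging preserves $\mathcal K_\pi$. Moreover, if one member of the class can be made interior, then all can. The same holds for positivity of $c_j^\top w_j$ and of $\gamma_j$. All members of the class therefore contribute terms of the same form to (2).

The function $\log\sqrt{\tau^2-\nu^2}$ is concave on $\tau>\nu\ge0$ and decreasing in $\nu$. Jensen's inequality, applied to this function and to the logarithm, gives $\Psi(\bar\omega)\le\Psi(\omega)$. By uniqueness, the center satisfies $\bar\omega=\omega$. □

### A.4 Completing the Proof

Every $w\in\mathcal W_\pi$ satisfies $QwP=0$. A nonzero center is therefore not constant on the blocks of $\pi$, and step 3 splits some class. This proves termination within $n+m$ rounds. By Lemma 5, the run does not depend on the encoding.

Let $\pi'$ be the WL pair of any encoding. It refines the initial pair. By Lemmas 1 and 5, if it refines the current pair, then step 3 separates no two members of a class of $\pi'$. Hence $\pi'\preceq\pi^*$, proving part 1.

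At $\pi^*$ the center is zero, so (2) contains no logarithms. Taking first all $w^C=0$ and then $w=0$ shows that:

- the subspace $\{(M_iw_i)_i:w\in\mathcal W_{\pi^*}\}$ meets $\prod_i\mathbb L$ only at zero;
- the range of the linear map $(\gamma_i)_i$ meets $\mathbb R_+^m$ only at zero.

By the Gordan–Stiemke alternative, a subspace that meets a self-dual cone only at zero is orthogonal to an interior point of that cone. We obtain $t_i\in\operatorname{int}\mathbb L$ and $\varepsilon_i>0$ such that $(M_i^\top t_i)_i$ and every $(\varepsilon_iG_i\mathbf 1_C)_i$ are orthogonal to $\mathcal W_{\pi^*}$. These matrices are thus equitable.

Lemma 4 gives an encoding whose WL pair is refined by $\pi^*$. By part 1 the two pairs are equal. For an LP, the $t_i$ are positive numbers, and the scaled matrix $(t_ic_i)_i$ is already equitable. □

## B Proofs of Theorems 2 and 3

### B.1 Proof of Theorem 2

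Two SOCP-graphs are WL-indistinguishable exactly when the stable partition of their union is balanced. It suffices to check variables and major nodes, because major nodes of one class have equally many minor nodes in each class.

If two encodings are indistinguishable, the WL pair of their union is balanced. So is the coarser pair $\pi^*$. Conversely, if $\pi^*$ is balanced, a coarsest encoding of the union gives indistinguishable encodings of its two parts.

For transitivity, suppose that $\mathcal I_1,\mathcal I_2$ are equivalent, and so are $\mathcal I_2,\mathcal I_3$. Consider the union of all three. WL colors in one part do not depend on the other parts. So one encoding has a WL pair balanced between parts 1 and 2, and another has a WL pair balanced between parts 2 and 3. The pair $\pi^*$ is coarser than both, hence balanced among all three parts. A coarsest encoding then makes $\mathcal I_1$ and $\mathcal I_3$ indistinguishable.

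We now use Theorem 9 of Anonymous (n.d.): scalar SOCP-GNNs separate two graphs exactly when SOCP-WL does.

If condition 1 fails, two indistinguishable encodings have different values of $\Phi$. By Theorem 1 we may give all their norms the same number of rows. The uniform measure on these two instances violates condition 2.

If condition 1 holds, $\Phi$ agrees on any two instances that no network separates. By Lusin's theorem, it is continuous on a compact set of probability greater than $1-\epsilon$. Networks with continuous maps form an algebra containing the constants, since they can be run in parallel. By Stone–Weierstrass, the uniform closure of such an algebra contains every continuous function that agrees on the points the algebra does not separate. Approximating the maps by MLPs on compact sets proves condition 2. □

### B.2 Proof of Theorem 3

In both cases we minimize, over a rational subspace, a function

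$$\tfrac12\|z\|^2-\sum_{i=1}^q\log h_i(z).$$

Each $h_i$ has the form $\sqrt{\tau^2-\|y\|^2}$, where $(\tau,y)\in\mathbb L$ is a rational linear function of $z$. We know a rational point where all $h_i>0$, and we scale it into the unit ball. Below, "poly" denotes a polynomial in the input length.

By homogeneity the minimizer has squared norm $q$. Comparison with the known point then shows that each $h_i$, and hence each slack $\tau-\|y\|$, is at least $2^{-\rm poly}$ at the minimizer. We may restrict to a convex body on which $\|z\|\le q+1$ and all slacks are at least $2^{-\rm poly}$. There the objective is strongly convex and $2^{\rm poly}$-Lipschitz. The ellipsoid method (Grötschel et al., 1988, Chapter 4) therefore finds the minimizer to distance $2^{-b}$, in time polynomial in $b$ and the input length.

*Case 1.* Run Algorithm 1 with only the matrix $w$, omitting the $w^C$ and $\gamma_i$. The proof of Lemma 5 is unchanged. Linear programming identifies the $h_i$ that do not vanish identically, and gives a point where they are all positive.

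If there are none, linear programming gives $t_i>0$ with $(t_ic_i)_i$ equitable. The current pair then both refines and is refined by $\pi^*$, and we are done.

Otherwise the center has $\|w\|\ge1$. Put $D=m(n+1)$. Every block of the current pair has mean zero, so the sorted entries of some block have a gap of at least $D^{-2}$. Approximate all entries within $\eta=D^{-2}/5$. In some block the approximations have a gap greater than $2\eta$.

Threshold that block at the gap. Equal entries of $w$ fall on the same side, so the resulting nonconstant zero-one matrix is constant on the blocks of $\pi^*$. Splitting by its rows and columns makes progress and separates no class of $\pi^*$. At most $n+m$ such rounds occur.

*Case 2.* Let $x^*$ minimize $\tfrac12\|x\|^2-\tfrac12\sum_i\log(x^\top G_ix)$ over all $x\in\mathbb R^{1+n}$ with every $M_ix$ interior. This point does not depend on the encoding. Apply Lemma 3 in a coarsest encoding, with all $w_j=x^*$. The Jensen argument of Lemma 5 gives $x^*\in S_{\pi^*}$.

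For a computable $\rho=2^{-\rm poly}$, all $M_ix$ are interior whenever $\|x-x^*\|_\infty\le\rho$. Compute $\tilde x$ within $\eta=\rho/(2n+2)$ of $x^*$. Link two coordinates if their values in $\tilde x$ differ by at most $2\eta$, and refine the initial pair by the connected components. The resulting pair $\pi_0$ satisfies $\pi^*\preceq\pi_0$. The average $s_0$ of $\tilde x$ over its classes is within $(2n+1)\eta<\rho$ of $x^*$, so all $M_is_0$ are interior.

Put $\varepsilon_i=1/(s_0^\top G_is_0)$ and $\hat G_i=\varepsilon_iG_i$. Starting from $\pi_0$, repeat the following until nothing changes:

- split constraints by the numbers $\mathbf 1_C^\top\hat G_i\mathbf 1_{C'}$, for $C,C'\in\mathcal P$;
- split variables by the coordinates of $\sum_{i\in R}\hat G_i\mathbf 1_C$, for $R\in\mathcal Q$ and $C\in\mathcal P$.

The matrices $\hat G_i$ do not depend on the encoding. In a coarsest encoding, Lemma 1 shows that $\varepsilon_i$ is constant on the classes of $\pi^*$, and that $(\hat G_is)_i$ is $\pi^*$-equitable for $s\in S_{\pi^*}$. So no class of $\pi^*$ is ever split.

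At termination, all $(\hat G_is)_i$ are equitable for the final pair. This pair satisfies the hypothesis of Lemma 4 with $t_i=\varepsilon_iJM_is_0$. It therefore refines $\pi^*$, and so equals $\pi^*$. □

## C Proofs for Section 6

### C.1 Proof of Theorem 4, Part 1

*Necessity.* Suppose that $u\notin K$, $v\in Z_u$ and $u+v\in K$. On $[0,1]^2$, with zero objective, consider the constraints $u\pm(x_1-x_2)v\in K$. Two copies of the plus constraint are feasible. One constraint of each sign is infeasible, since their mean would put $u$ in $K$.

If $F_1=F_2$, every constraint of either program receives the tuple $uF_0$, which $\Gamma_u$ fixes. The covectors it returns are $\Gamma_u$-invariant, so they annihilate $v$. By induction all messages vanish, and all networks agree on the two programs.

*Sufficiency.* Suppose that no network separates $(\mathcal I,j)$ from $(\mathcal I',j')$. Work on their union. Assume that some network makes $F$ the matrix of class indicators of a partition $\mathcal P$. The embedding layer does this for the partition by features.

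Group the constraints by the $\Gamma$-orbit of $M_iF$. For a class $R$, choose $Y$ and $g_i\in\Gamma$ with $g_iM_iF=Y$ for all $i\in R$. Let $\Gamma_Y$ be the stabilizer of $Y$.

For a $\Gamma_Y$-invariant covector $\xi$, define $\psi(gY)=\xi\circ g^{-1}$, and set $\psi=0$ off this orbit. This map is well defined and equivariant. It sends variable $a$ the number $\sum_{i\in R}\xi(g_iM_{ia})$. If these numbers are not constant on the classes of $\mathcal P$, another layer refines $\mathcal P$.

After finitely many refinements they are constant on classes, for every $R$ and $\xi$. Consequently,

$$\sum_{i\in R}g_iM_iz\ \in\ \operatorname{span}\{gy-y:g\in\Gamma_Y,\ y\in V\}\qquad\text{for all }z\in S^\perp.\tag{4}$$

The readout can count the members of every class. So the final pair is balanced, and $j,j'$ lie in one class.

Let $x$ be feasible for $\mathcal I$. Define $s\in S$ by giving each class the mean of $x$ over its members in $\mathcal I$. Let $z$ equal $x-s$ on the variables of $\mathcal I$, and zero elsewhere.

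The vector $u=g_iM_is$ is the same for all $i\in R$, and $\Gamma_Y\subseteq\Gamma_u$. Average $g_iM_ix$ over the constraints of $\mathcal I$ in $R$. The result lies in $K$. By (4) it also lies in $u+Z_u$, because the constraints of $\mathcal I'$ annihilate $z$. The hypothesis gives $u\in K$, so $M_is\in K$ for all $i\in R$.

Hence $s$ restricts to a feasible point of each program. By balance, both restrictions have the objective value of $x$ and norm at most $\|x\|$. Exchanging the programs shows that feasibility, optimal value and the minimum norm of a solution agree. If $x$ is the minimum-norm solution, uniqueness shows that $s$ restricts to the minimum-norm solutions of both programs. Finally, $s_j=s_{j'}$. □

### C.2 Proof of Theorem 4, Part 2

Suppose that $\Gamma_1$ is compact. It preserves a norm, and $\Gamma=\mathbb R_{>0}\Gamma_1$. So for $u\ne0$ the stabilizer $\Gamma_u$ is a compact subgroup of $\Gamma_1$. Its Haar average maps $K$ into $K$, fixes $u$, and annihilates $Z_u$. If $u+Z_u$ meets $K$, it follows that $u\in K$. This direction holds for every proper cone.

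Now suppose that $\Gamma_1$ is not compact. A semialgebraic linear group is a closed subgroup of finite index in the real points of its Zariski closure. A real algebraic group has compact real points exactly when it is reductive and anisotropic (Platonov & Rapinchuk, 1994, Theorem 3.1). Hence $\Gamma_1$ contains a one-parameter group $\exp(tN)$, where $N\ne0$ is either nilpotent, or diagonalizable over $\mathbb R$ with trace zero.

If $N$ is nilpotent, choose $y\in K$ with $Ny\ne0$, and let $q$ be maximal with $v=N^qy\ne0$. Then

$$v=\lim_{t\to\infty}q!\,t^{-q}\exp(tN)y\in K.$$

The point $u=-v$ lies outside $K$ and is fixed by $\exp N$. Also $v=(\exp N-I)N^{q-1}y\in Z_u$. Thus $0\in(u+Z_u)\cap K$.

If $N$ is diagonalizable, $g=\exp N$ has at least two eigenvalues, all positive. Since $K$ is not a direct sum, some eigenprojection $E_\lambda$ does not preserve $K$. Choose $y\in K$ with $u=E_\lambda y\notin K$. Then $g/\lambda\in\Gamma_u$, and $y-u$ lies in the range of $g/\lambda-I$. Thus $y\in(u+Z_u)\cap K$.

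In both cases part 1 shows that $\Gamma$ is not sufficient. □

### C.3 Proof of Corollary 1

For $p\ne2$ and $k\ge2$, the automorphisms of the $p$-order cone are the positive multiples of signed permutations of the minor coordinates (Gowda & Trott, 2014; Ito & Lourenço, 2018). This group and $\mathbb R_{>0}\times O(k)$ are sufficient by the compact case of Appendix C.2.

For each remaining cone, the table gives $u\notin K$, an automorphism $g$ that fixes $u$, and a point of $K$ in $u+\operatorname{range}(g-I)$.

| Cone | $u$ | $g$ | Point of $K$ |
|---|---|---|---|
| Second-order | $(0,1,0,\dots)$ | a nontrivial boost in coordinates $0,2$ | $(1,1,0,\dots)$ |
| Exponential, $\operatorname{cl}\{y>0,\ ye^{x/y}\le z\}$ | $(1,0,0)$ | $(x+y,\ y,\ ez)$ | $0$ |
| Power, $x^\alpha y^{1-\alpha}\ge\lvert z\rvert$, $0<\alpha<1$ | $(0,0,1)$ | $(2^{1-\alpha}x,\ 2^{-\alpha}y,\ z)$ | $(1,1,1)$ |
| Semidefinite | $E_{12}+E_{21}$ | congruence by $\operatorname{diag}(2,\frac12,1,\dots)$ | $u+E_{11}+E_{22}$ |

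Theorem 4, part 1, completes the proof. □

### C.4 Proof of Theorem 5

The data $(\bar c,\bar H)$ depend only on the set $M^{-1}\mathbb L$ and on $G$ up to a positive factor. They are therefore independent of the encoding, and so is the output of the network.

We next check that the normalized constraint $(x^\top\bar Hx)^{1/2}\le\bar c^\top x$ is equivalent to $Mx\in\mathbb L$. In both cases $\bar H$ is positive semidefinite. In the first case, the constraint says that $x^\top Gx\ge0$ and $(M\bar c)^\top J(Mx)\ge0$. This is equivalent to $Mx\in\mathbb L$ because $M\bar c$ is interior. In the second case, it says that $x\in U$ and $\bar c^\top x\ge0$.

Regard the normalized data as a program with $A_i=\bar H_i^{1/2}$, and apply Appendix C.1 with the compact group $\Gamma=O(n+1)$. Its hypothesis holds by Haar averaging. Two tuples $M_iF$ lie in the same orbit exactly when their values $\theta_i$ agree. The covectors invariant under the stabilizer of $M_iF$ are spanned by the first coordinate and the inner products with the columns of $A_iF$.

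The only messages needed in that proof are therefore

$$\sum_{i\in R}\bar c_i\qquad\text{and}\qquad\sum_{i\in R}\bar H_i\mathbf 1_C.$$

Layer (3) computes them with continuous maps, since only finitely many values must be interpolated. The same holds for the updates and the readout. Thus any two pairs $(\mathcal I,j)$ that these networks do not separate have the same target $T$.

Normalization and $T$ are semialgebraic, hence Borel. Push the measure forward to the normalized data. By Lusin's theorem, $T$ is continuous on $X\times[n]$ for a compact set $X$ of probability greater than $1-\epsilon$. Scalar network outputs form an algebra of continuous functions on $X\times[n]$ that contains the constants. Stone–Weierstrass, as in Appendix B.1, gives uniform approximation of each component of $T$. Replacing the continuous maps by MLPs preserves this approximation, and the invariance remains exact. □
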